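# The Bit Complexity of Decentralized Non-Convex Learning on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression is used in decentralized training to reduce the data that the network has to carry. We determine the smallest possible amount on every network, up to logarithmic factors. For smooth non-convex functions and non-IID data in high dimension $d$, finding an $\epsilon$-stationary point takes $\tilde\Theta\big(d(n+\kappa/\epsilon^2)\big)$ bits in total. Here $\kappa$ is the maximum over $k$ of $\sqrt k$ times the $k$-median cost of the graph. The lower bound holds for all randomized protocols, with arbitrary compression and unlimited local computation. The two-dimensional torus turns out to be as cheap as the complete graph, while the ring is $\sqrt n$ times more expensive. The result holds for arbitrary link prices, and therefore describes the whole region of achievable link loads.

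## 1 Introduction

In decentralized training, $n$ devices keep their data and exchange messages along the edges of a graph. Koloskova et al. (2020) showed that Choco-SGD converges on non-convex problems under arbitrarily strong compression. Their analysis, like most later work, counts iterations and describes the graph by its spectral gap $\rho$.

For training on user devices, however, they argue that the relevant resource is the volume of transmitted data. They compare rings, tori and a central coordinator under a fixed budget of bits, and find that the torus is preferable to the ring on large networks. They also ask whether their dependence on $\rho$ is inherent to strong compression. Behind both lies a question that the analysis of one algorithm cannot answer: *how many bits must be sent on a given network, and which property of the network decides this?*

We answer this question. Let $\mathrm{med}_k$ be the average distance from a node to the nearest of $k$ optimally placed centers. The deciding quantity is

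$$\kappa:=\max_{1\le k\le n}\sqrt k\cdot\mathrm{med}_k .$$

**Contributions.** Write $T:=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial suboptimality.

- We give an algorithm, Steiner-SGD, that sends $\tilde O(d(n+\kappa T))$ bits on any connected graph. It needs no bound on the gradients or on the heterogeneity. Its number of stochastic gradients per node retains the linear speedup, up to a factor $\log n$.
- We prove that every protocol sends $\tilde\Omega(d(n+\kappa T))$ bits on the same graph when $d\ge\tilde\Omega(T)$. This holds even if each node knows its local function completely.
- We draw the consequences for the choice of topology.
  - Every graph whose balls grow at least quadratically is optimal. On the torus the leading term is $\sqrt n\,dT$, whereas the best earlier bound that we know is $n\,dT$.
  - The spectral gap does not determine the cost. Among graphs with gap at least $\rho$, the worst leading term is $\sqrt n\,\rho^{-1/4}dT$.
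- Both bounds hold when each link has its own price per bit. By duality, they determine which combinations of link and device budgets suffice.

## 2 Related Work

**Decentralized Optimization with Compression.** Choco-SGD (Koloskova et al., 2019; 2020) transmits compressed differences. BEER (Zhao et al., 2022) and MoTEF (Islamov et al., 2024) remove its bounded-gradient assumption. With exact gradients and compression ratio $\delta$, they need $O(T/(\delta\rho^3))$ iterations. Without compression, the optimal number of gossip rounds is $\tilde\Theta(T/\sqrt\rho)$ (Lu & De Sa, 2021; Yuan et al., 2022). All these methods use every link in every iteration.

**Variance Reduction.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) need $O(n+\sqrt nT)$ local gradients, and MARINA (Gorbunov et al., 2021) obtains the corresponding saving in uplink communication to a server. Peng et al. (2026) prove that this oracle complexity is optimal for individually smooth functions. They spread a weak signal over all components, as our construction also does. Our gradient estimator is a dyadic form of nested variance reduction (Zhou et al., 2018), with sampling and routing adapted to the graph.

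**Lower Bounds for Optimization.** Huang et al. (2022) treat zero-respecting algorithms with an adversarially chosen compressor. The closest graph-by-graph result is due to Tyurin (2026). It expresses optimal running times through minimum cuts, for zero-respecting algorithms with data-independent sparsification. For unrestricted protocols, Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) prove bounds for convex problems that grow logarithmically in $1/\epsilon$. Our additive term $nd$ is of this kind. The idea of a chain of stages goes back to oracle lower bounds (Carmon et al., 2020; Arjevani et al., 2023).

**Communication Complexity.** Chattopadhyay et al. (2014) obtain topology-dependent bounds for discrete problems by summing over cuts. Steiner trees and the 1-median appear in their results. We use the direct-sum method of Bar-Yossef et al. (2004) and a Gaussian data-processing inequality of the type proved by Braverman et al. (2016) and Barnes & Özgür (2021). Reductions from disjointness to search problems appear in Göös & Pitassi (2014) and underlie the bounds for local search of Babichenko et al. (2019).

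## 3 Steiner-SGD

Throughout, $n\ge2$ and $\lambda:=\lceil\log_2n\rceil+1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log(ndT)$.

**Distributed Setup.** Node $i$ holds $f_i\colon\mathbb R^d\to\mathbb R$, and the objective is $f:=\frac1n\sum_{i=1}^nf_i$. Some node must output a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

**Communication.** The network is a connected undirected graph $G=([n],E)$. Link $e$ has a price $p_e>0$ per bit, and unit prices count the total number of bits. The nodes know $G$ and $p$ and share random coins.

**Definition 3.1 (Protocol).** At any time one node is active, and the first one is determined by the coins. Based on its function, the coins and its past messages, the active node either outputs a point or sends a binary string to a neighbor, which then becomes active. A message counts as its length plus $\lambda$ header bits. The *cost* is $\sum_ep_e\cdot(\text{bits sent over }e)$.

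Having one active node is only a normal form. A concurrent protocol that is correct under arbitrary delays can be run depth-first with acknowledgements. This at most doubles its cost and adds one tour of a spanning tree. The model thus includes gossip with any compressor. It excludes signalling through timing.

**Topology.** Let $\mathrm{dist}$ be the shortest-path distance under $p$, and let $\mathrm{mst}$ be the price of a minimum spanning tree.

**Definition 3.2 (Median parameter).**

$$\mathrm{med}_k:=\min_{S\subseteq[n],\,|S|=k}\ \frac1n\sum_{i=1}^n\mathrm{dist}(i,S),\qquad \kappa:=\max_{1\le k\le n}\sqrt k\,\mathrm{med}_k .$$

For $0\le j\le\lceil\log_4n\rceil$, let $S_j$ be an optimal set of $\min\{4^j,n\}$ centers. The node $o$ with $S_0=\{o\}$ is the *root*. The *remoteness* of node $i$ is $\psi_i:=\max_j2^j\,\mathrm{dist}(i,S_j)$. Its mean satisfies $\bar\psi\le\lambda\kappa$. Since $\psi_i\le n\bar\psi$, the following $\lambda$ classes partition the nodes:

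$$V_0:=\{i:\psi_i\le\bar\psi\},\qquad V_a:=\{i:2^{a-1}\bar\psi<\psi_i\le2^a\bar\psi\}\quad(1\le a<\lambda).$$

**Compression.** The operator $Q_h$ rounds each coordinate, randomly and without bias, to an adjacent multiple of $h/\sqrt d$ (cf. Alistarh et al., 2017). Thus $\|Q_h(v)-v\|\le h$ and $\mathbb E\|Q_h(v)-v\|^2\le h^2/4$. Put $h:=\epsilon/(8\lambda)$. Let $\mathsf G_i(x,q)$ denote $Q_h$ applied to the mean of $1+\lfloor256\lambda\sigma^2/(qn\epsilon^2)\rfloor$ fresh stochastic gradients of $f_i$ at $x$, where $\sigma^2$ bounds their variance.

**Algorithm.** The root maintains an iterate $x^{(t)}$ and a gradient estimate $g^{(t)}$.

> **Algorithm 1: Steiner-SGD**
>
> **input:** $x^{(0)}=0$, stepsize $\eta=\epsilon/(8L)$, period $n_0=2^{\lambda-1}$, horizon $T_0=\lceil32T\rceil$
>
> **for** $t=0,\dots,T_0-1$ **do**
>
> 1. **If $n_0$ divides $t$ (full step):** send $x^{(t)}$ along a minimum spanning tree. Node $i$ computes $\hat g_i^{(t)}:=\mathsf G_i(x^{(t)},1)$. By summing along the tree, the root obtains
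> $$g^{(t)}:=g^{(t-n_0)}+\tfrac1n\textstyle\sum_i\big(\hat g_i^{(t)}-\hat g_i^{(t-n_0)}\big).$$
> For $t=0$, it obtains $g^{(0)}$ by averaging the $\hat g_i^{(0)}$ in modular arithmetic (Appendix A.2).
> 2. **Otherwise (step of level $\ell$):** let $2^\ell$ be the largest power of two dividing $t$, and put $t':=t-2^\ell$. From each nonempty class $V_a$, sample a set $U_a$ with the shared coins, taking each node independently with probability $q_a:=\min\{1,\,32\lambda^24^\ell|V_a|/n^2\}$. Send $x^{(t)}$ and $x^{(t')}$ along the tree of Lemma A.1 that joins $U_a$ to the root. By summing along these trees, the root obtains
> $$g^{(t)}:=g^{(t')}+\textstyle\sum_a\frac1{nq_a}\sum_{i\in U_a}\big(\mathsf G_i(x^{(t)},q_a)-\mathsf G_i(x^{(t')},q_a)\big).$$
> 3. Set $x^{(t+1)}:=x^{(t)}-\eta\,Q_1\big(g^{(t)}/\|g^{(t)}\|\big)$, with $0/0:=0$.
>
> **output:** $x^{(t)}$ for a uniformly random $t<T_0$

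Iterates are encoded as differences from the iterate of the previous full step, which all nodes know.

The design rests on a balance between two square roots. After $2^\ell$ steps, about $4^\ell$ sampled nodes suffice to estimate how much the gradient has changed. These nodes can be joined by a tree of price about $\kappa\sqrt{4^\ell}$, as if they were points in a square of side $\kappa$ (Few, 1955). Every level therefore costs about $\kappa d$ per iteration.

## 4 Bit Complexity of Smooth Non-Convex Problems

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. Node $i$ can draw independent unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma^2$.

A protocol *solves the problem* if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on every instance that satisfies Assumption 1.

**Theorem 4.1 (Upper bound).** Let $T\ge1$. Algorithm 1 solves the problem. There are numbers $b_e$, independent of the instance, such that link $e$ carries at most $b_e$ bits in expectation and

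$$\sum_{e\in E}p_eb_e=O\big(d\cdot\mathrm{mst}\cdot\log(ndT)+d\,\kappa\,T\log^4n\big).$$

Each node computes $O\big(T+T\sigma^2\log n/(n\epsilon^2)\big)$ stochastic gradients in expectation.

The lower bound is first proved for a packing version of $\kappa$. A *separated family* consists of $K\ge2$ sets of $\nu$ nodes each, at pairwise distance at least $r>0$. Let

$$\kappa_{\rm sep}:=\max_{\text{separated families}}\ r\,\nu\,K^{3/2}/n .$$

**Theorem 4.2 (Lower bound).** Let $T\ge C$ and $d\ge CT\log(nd)$. On every graph and for all prices, every protocol that solves the problem has, on some instance, expected cost at least

$$c\,d\,\big(\mathrm{mst}+\kappa_{\rm sep}T\big).$$

This holds even if $\sigma=0$ and each node knows its function completely.

**Proposition 4.3.** On every graph and for all prices, $\kappa_{\rm sep}\ge c\,\kappa/\log^{5/2}n$.

In the regime of Theorem 4.2, the optimal cost is therefore

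$$\tilde\Theta\Big(d\Big(\mathrm{mst}+\kappa\,\frac{L\Delta}{\epsilon^2}\Big)\Big).\tag{1}$$

The noise level does not appear in (1). The term $T\sigma^2/(n\epsilon^2)$ in the gradient count is also needed by centralized methods (Arjevani et al., 2023).

The difficulty in Theorem 4.2 is that the output can be described with $\tilde O(d)$ bits, whereas $d$ bits must be charged again at each stage of a long chain. Nothing in a local function can be hidden from its owner. Our stages reuse one block of $d/2$ coordinates, and each leaves a short label behind. The objective can check this label, but the nodes cannot cheaply search for it. The proofs are in Appendices A–C.

## 5 Comparison to Baselines for Various Topologies

In this section all prices are one, so $\mathrm{mst}=n-1$. A mixing matrix is a symmetric doubly stochastic matrix $W$ supported on $G$. Its spectral gap is one minus the second largest absolute value of its eigenvalues.

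**Corollary 5.1.**

1. Every graph has $\kappa\ge c\sqrt n$ and $\kappa_{\rm sep}\ge\sqrt n$. If every ball of radius $r$ contains at least $\min\{n,cr^2\}$ nodes, then $\kappa=\Theta(\sqrt n)$.
2. The ring has $\kappa=\Theta(n)$ and $\kappa_{\rm sep}=\Omega(n)$.
3. A graph of diameter $D$ has $\kappa\le\sqrt{2nD}$. If it admits a mixing matrix with gap $\rho$, then $\kappa=O(\rho^{-1/4}\sqrt{n\log n})$.
4. For every divisor $r\le n/2$ of $n$, some graph with gap at least $1/(16r^2)$ has $\kappa_{\rm sep}\ge\frac12\sqrt{nr}$.

**Table 1.** Coefficient of $dT$ in the total communication for $\sigma=0$, without logarithms. The first four rows are converted from iteration or oracle bounds.

| Method | General graph | Ring | Torus | Complete |
|---|---|---|---|---|
| BEER, MoTEF | $\lvert E\rvert/\rho^3$ | $n^7$ | $n^4$ | $n^2$ |
| Accelerated gossip | $\lvert E\rvert/\sqrt\rho$ | $n^2$ | $n^{3/2}$ | $n^2$ |
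| Gradient descent over a spanning tree | $n$ | $n$ | $n$ | $n$ |
| PAGE over shortest paths | $\sqrt n\,\mathrm{med}_1$ | $n^{3/2}$ | $n$ | $\sqrt n$ |
| **Steiner-SGD, and lower bound** | $\kappa$ | $n$ | $\sqrt n$ | $\sqrt n$ |

Adding links to a torus saves at most logarithmic factors, although it can raise the gap from order $1/n$ to $1$. For $r=\sqrt n$, the graph in part 4 has diameter $O(\sqrt n)$ and gap $\Omega(1/n)$, like the torus, but its coefficient is $n^{3/4}$. Parts 3 and 4 show that the worst-case dependence of the total traffic on the gap is $\rho^{-1/4}$.

## 6 Use Case: Budgets on Individual Links and Devices

Call $b\in\mathbb R_{\ge0}^E$ *feasible* if some protocol solves the problem and, on every instance, sends at most $b_e$ bits over each link $e$ in expectation. Writing $\mathrm{mst}_p$ and $\kappa_p$ for the parameters under prices $p$, define

$$\mathcal R:=\big\{b\ge0:\ \langle p,b\rangle\ge d\,(\mathrm{mst}_p+\kappa_pT)\ \text{ for all }p>0\big\}.$$

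**Corollary 6.1 (Achievable region).** In the regime of Theorem 4.2, every feasible $b$ satisfies $C\log^{5/2}n\cdot b\in\mathcal R$. Conversely, if $b\in\mathcal R$, then $C\log^4(nd)\cdot b$ is a limit of feasible vectors.

Any objective that is monotone and homogeneous in the link loads can thus be optimized over $\mathcal R$, up to logarithms. One example is the load of the busiest node, $\max_i\sum_{e\ni i}b_e$. Koloskova et al. (2020) report this load in their social-network experiment.

**Corollary 6.2 (Busiest node).** In the same regime, the optimal load of the busiest node on a vertex-transitive graph is $\tilde\Theta(d(1+\kappa T/n))$, with $\kappa$ taken at unit prices. This is $\tilde\Theta(dT)$ on the ring and $\tilde\Theta(d(1+T/\sqrt n))$ on the torus. On a star, the optimal load of the center is $\tilde\Theta(d(n+\sqrt nT))$.

## 7 Conclusion

The traffic needed for decentralized non-convex training is determined by the spanning-tree cost and the $k$-median costs of the network. No compression scheme can improve on (1) by more than logarithmic factors, and a two-dimensional topology already attains the best possible value.

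The result has three limitations. The bounds differ by logarithmic factors, and we have not optimized the constants. The lower bound needs $d\ge\tilde\Omega(T)$. Finally, Steiner-SGD uses the topology and a root, and it minimizes traffic rather than elapsed time.

## A Convergence of Steiner-SGD

We first bound the price of the trees, then the error of the gradient estimate, and then prove Theorem 4.1.

### A.1 Routing

**Lemma A.1.** A nonempty set $U$ of nodes with remoteness at most $\psi$ can be joined to the root by a tree of price at most $13\psi\sqrt{|U|}$.

*Proof.* Let $J:=\lceil\log_4|U|\rceil$. For $j\le J$, choose for each node of $U$ a nearest center in $S_j$, and let $S'_j$ be the set of chosen centers. Each node of $U$ is within $\psi2^{-j}$ of $S_j'$. Hence each center in $S_j'$ is within $3\psi2^{-j}$ of $S'_{j-1}$.

Join $U$ to $S_J'$, and each $S_j'$ to $S_{j-1}'$, by shortest paths. Since $\sqrt{|U|}\le2^J\le2\sqrt{|U|}$, the total price is at most

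$$|U|\psi2^{-J}+\sum_{j=1}^J4^j\cdot3\psi2^{-j}\le13\psi\sqrt{|U|}.$$

Take a spanning tree of the union of these paths. ∎

### A.2 The Gradient Estimate

The individual gradients at $0$ may be arbitrarily large, so the first sum is computed modulo an integer. Let $\bar g:=\frac1n\sum_i\hat g_i^{(0)}$ and $Z:=\lceil384\,n\sqrt d\,\lambda T\rceil$. The nodes add the integer vectors $\sqrt d\,\hat g_i^{(0)}/h$ modulo $2Z+1$. The root takes representatives in $[-Z,Z]$ and multiplies by $h/(n\sqrt d)$. The result is $g^{(0)}$.

**Lemma A.2.** For all $t$, $\mathbb E\|g^{(t)}-\nabla f(x^{(t)})\|\le\epsilon/4$.

*Proof.* Consider a step of level $\ell$ and condition on the past. Let $D_i$ be the difference that node $i$ reports if it is sampled, and let $q_i$ be its sampling probability. Every move has length at most $2\eta$, so

$$\|\mathbb ED_i\|\le\frac{2^\ell\epsilon}4,\qquad \mathbb E\|D_i-\mathbb ED_i\|^2\le\frac{q_in\epsilon^2}{128\lambda}+\frac{h^2}2.\tag{2}$$

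The increment $g^{(t)}-g^{(t')}$ is an unbiased estimate of $\nabla f(x^{(t)})-\nabla f(x^{(t')})$. Summing over the classes gives $n^{-2}\sum_i(q_i^{-1}-1)\le1/(32\lambda4^\ell)$. The variance of the increment is therefore

$$\frac1{n^2}\sum_i\Big[\big(q_i^{-1}-1\big)\|\mathbb ED_i\|^2+q_i^{-1}\,\mathbb E\|D_i-\mathbb ED_i\|^2\Big]\le\frac{\epsilon^2/16+h^2/2}{32\lambda}+\frac{h^2}{2n}+\frac{\epsilon^2}{128\lambda}\le\frac{\epsilon^2}{64\lambda}.$$

At a full step, $g^{(t)}=(g^{(0)}-\bar g)+\frac1n\sum_i\hat g_i^{(t)}$. The last average is conditionally unbiased for $\nabla f(x^{(t)})$ and obeys the same variance bound.

The map $t\mapsto t'$ deletes the lowest nonzero binary digit, so it reaches a full step after at most $\lambda-1$ applications. The error at time $t$ is thus $g^{(0)}-\bar g$ plus at most $\lambda$ martingale differences. Their sum has expected norm at most $\epsilon/8$.

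Finally, $g^{(0)}=\bar g$ unless $\|\bar g\|>48T\epsilon$, and $\|g^{(0)}-\bar g\|\le2\|\bar g\|$ always holds. Since $\|\nabla f(0)\|^2\le2L\Delta$, we have $\mathbb E\|\bar g\|^2\le3T\epsilon^2$. Hence $\mathbb E\|g^{(0)}-\bar g\|\le2\,\mathbb E\|\bar g\|^2/(48T\epsilon)\le\epsilon/8$. ∎

### A.3 Proof of Theorem 4.1

**Accuracy.** All vectors $v,g$ satisfy $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$. By smoothness, unbiasedness of $Q_1$ and Lemma A.2,

$$\mathbb Ef(x^{(t+1)})\le\mathbb Ef(x^{(t)})-\eta\,\mathbb E\|\nabla f(x^{(t)})\|+\eta\epsilon/2+2L\eta^2 .$$

Averaging over $t$ gives $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(\eta T_0)+\epsilon/2+2L\eta\le\epsilon$.

**Message lengths.** An integer $z$ has a self-delimiting code of length $O(\log(2+|z|))$. By concavity, a vector $v$ in the range of $Q_h$ takes $O(d\log(2+\|v\|/h))$ bits.

Conditionally on the sampled sets, every partial sum sent after time $0$ has expected norm $O(n^2\epsilon)$. This follows from (2), which also holds at full steps with $n_0$ in place of $2^\ell$. Differences of iterates lie in the range of $Q_\eta$ and have norm at most $2n_0\eta$. Thus every message after time $0$ has expected length $O(d\lambda)$, including the class index and $t\bmod n_0$. The trees depend only on the shared coins, so we obtain bounds $b_e$ that do not depend on the instance.

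**Cost.** The first step costs $O(d\cdot\mathrm{mst}\cdot\log(ndT))$. There are at most $T_0/n$ further full steps. Since $\mathrm{mst}\le n\,\mathrm{med}_1\le n\kappa$, they cost $O(d\lambda\kappa T)$ in total.

The classes satisfy $\sum_a2^a|V_a|\le3n$. By Lemma A.1 and Jensen's inequality, the trees of a step of level $\ell$ have expected total price at most

$$13\sum_a2^a\bar\psi\sqrt{q_a|V_a|}\le13\sqrt{32}\,\lambda\,2^\ell\,\bar\psi\sum_a\frac{2^a|V_a|}n=O(2^\ell\lambda^2\kappa).$$

There are at most $T_0/2^\ell$ such steps and fewer than $\lambda$ levels. Together they cost $O(d\kappa T\lambda^4)$.

**Gradients.** In each step, a node draws at most $2+512\lambda\sigma^2/(n\epsilon^2)$ stochastic gradients in expectation. ∎

## B The Lower Bound

Section B.1 constructs a function whose stationary points contain the answers to $R$ table lookups. Section B.2 shows that these lookups need $\Omega(kdR)$ bits when each key is spread over $k$ players. Section B.3 places the players in the graph, and Section B.4 treats the term $d\cdot\mathrm{mst}$. Standard facts are collected in Appendix D.

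### B.1 A Hard Function

Fix positive integers $k,m,N,M,R$. Fix unit vectors $e_1,\dots,e_N\in\mathbb R^{m'}$ at pairwise distance at least $1$, where $m'=O(\log N)$. Each stage $t\in[R]$ has the following data:

- a table of points $Y_{t,\ell,i}\in\mathbb R^m$, indexed by a *label* $\ell\in[N]$ and by $i\in[M]$;
- a *key* $w_t:=Y_{t,\ell_t,i_t}$, which is one of these points;
- vectors $v_{1,t},\dots,v_{k,t}\in\mathbb R^m$ with mean $\bar v_t$;
- *flags* $\alpha_{t,\ell},\beta_{t,\ell}\in\{0,1\}$ for each label.

The data are *regular* if the following hold for every $t$.

- **(R1)** The table points are at pairwise distance at least $\sqrt m$, and $\|w_t\|\le1.1\sqrt m$.
- **(R2)** $\|v_{j,t}\|\le2\sqrt k$ for all $j$, and $\|\bar v_t-w_t/\sqrt m\|\le0.1$.
- **(R3)** $\alpha_{t,\ell}=\beta_{t,\ell}=1$ if and only if $\ell=\ell_t$.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$, with $\chi'<0$ in between. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'^2\le C\chi$.

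In any dimension, let $P(x):=\zeta(\|x\|)\,x/\|x\|$. Here $\zeta$ is smooth with $0\le\zeta'\le1$, it satisfies $\zeta(r)=r$ for $r\le2$, and it is constant for $r\ge3$. Then $P$ is the identity on the ball of radius $2$, $\|P\|\le3$, and the Jacobian $DP$ is symmetric with norm at most $1$. The first two derivatives of $P$ and of $\chi(\|\cdot\|)$ are bounded independently of the dimension.

The variables are a shared register $z\in\mathbb R^m$, label registers $u_t\in\mathbb R^{m'}$, and switches $y_t\in\mathbb R$. Define

$$A_t(y):=\chi(y_t)\prod_{i<t}(1-\chi(y_i)),\qquad \phi_t(u):=\sum_\ell(\alpha_{t,\ell}+\beta_{t,\ell})\,\chi(\|u-e_\ell\|),$$

$$H_t(z):=\sum_{\ell,i}\chi\big(\|z-Y_{t,\ell,i}/\sqrt m\|\big)\,e_\ell .$$

For a small absolute constant $\theta>0$, let

$$\begin{aligned}\Phi:={}&\sum_t\Big[P(y_t)\big(\tfrac32-\phi_t(u_t)\big)+\theta^{-3}\,\mathrm{dist}(y_t,[0,1])^2\Big]\\&+\theta\Big[\tfrac12\|z\|^2-\sum_tA_t(y)\langle\bar v_t,P(z)\rangle\Big]+\theta^2\sum_t\Big[\tfrac12\|u_t\|^2-A_t(y)\langle H_t(z),P(u_t)\rangle\Big].\end{aligned}$$

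The first unfinished stage pulls $z$ to its key. The table then pulls $u_t$ to the correct label, and the two flags move the switch $y_t$. This releases $z$ for the next stage.

Write $\Phi=\Phi_0+\frac1k\sum_{j=1}^k\Phi_j$, where

$$\Phi_j:=-\sum_{t,\ell}\alpha_{t,\ell}\,P(y_t)\,\chi(\|u_t-e_\ell\|)-\theta\sum_tA_t(y)\langle v_{j,t},P(z)\rangle\qquad(j\ge1).$$

Then $\Phi_j$ depends only on $\alpha$ and $(v_{j,t})_t$, while $\Phi_0$ depends only on $\beta$ and the tables.

**Lemma B.1.** If $|c_t|\le1$ for all $t$, then $\sum_tc_tA_t(y)$ has value, gradient and Hessian of norm $O(1)$, uniformly in $R$.

*Proof.* Put $\chi_i:=\chi(y_i)$ and consider independent trials with success probabilities $\chi_i$. Then $A_t$ is the probability that the first success occurs at $t$, so $\sum_tA_t\le1$.

The function is multilinear in the $\chi_i$. Its derivative in $\chi_i$ is at most $2\prod_{l<i}(1-\chi_l)$ in absolute value. For $i<j$, its mixed derivative in $\chi_i,\chi_j$ is at most $2\prod_{l<j,\,l\ne i}(1-\chi_l)$.

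By $\chi'^2\le C\chi$, the squared norm of the gradient in $y$ and the squared Frobenius norm of the off-diagonal part of the Hessian are at most, respectively,

$$C\sum_i\chi_i\prod_{l<i}(1-\chi_l)\qquad\text{and}\qquad C\sum_{i<j}\chi_i\chi_j\prod_{l<j,\,l\ne i}(1-\chi_l).$$

The two sums are the probabilities of at least one and of at least two successes. The diagonal entries of the Hessian are at most $2\|\chi''\|_\infty$ in absolute value. ∎

**Lemma B.2.** There are absolute constants $\theta,C_0$ such that, for regular data:

1. $\Phi_0,\dots,\Phi_k$ are $C_0\sqrt k$-smooth;
2. $\Phi(0)-\inf\Phi\le6R$;
3. $\|\nabla\Phi\|\le\theta^3$ implies $\|u_t-e_{\ell_t}\|<\frac12$ for every $t$.

*Proof.* **Part 1.** The bumps within $\phi_t$ are nonzero on disjoint open balls, and so are those within $H_t$. These functions and their first two derivatives are therefore bounded. Each player's part of the first line of $\Phi$ is a sum of functions of disjoint blocks of variables, so it is smooth with a constant that depends only on $\theta$.

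The remaining non-quadratic terms have the form $\sum_tA_t(y)F_t(z,u)$, where $F_t$ and its first two derivatives are $O(\sqrt k)$. Lemma B.1 bounds the $yy$ block of the Hessian. Applied to directional derivatives of the $F_t$, it also bounds the mixed block. The last block is bounded because $\sum_tA_t\le1$.

**Part 2.** We have $\Phi(0)=0$ and $\Phi\ge-4.5R-3.6\theta-3\theta^2$.

**Part 3.** In this part, implied constants do not depend on $\theta$. Let $\bar y_t$ be the projection of $y_t$ onto $[0,1]$. By Lemma B.1,

$$\partial_{y_t}\Phi=P'(y_t)\big(\tfrac32-\phi_t(u_t)\big)+2\theta^{-3}(y_t-\bar y_t)+O(\theta).$$

For small $\theta$ this gives $|y_t-\bar y_t|\le\theta^3$. Hence $P(y_t)=y_t$ and $P'(y_t)=1$, and

$$y_t\ge0\ \Rightarrow\ \phi_t(u_t)\ge\tfrac54,\qquad\qquad y_t\le1\ \Rightarrow\ \phi_t(u_t)\le\tfrac74.\tag{3}$$

By (R3), $\phi_t(u_t)\ge\frac54$ forces $\|u_t-e_{\ell_t}\|<\frac12$. On that ball, $\phi_t=2\chi(\|\cdot-e_{\ell_t}\|)$. Moreover,

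$$\nabla_{u_t}\Phi=-y_t\nabla\phi_t(u_t)+\theta^2\big(u_t-A_t\,DP(u_t)H_t(z)\big).\tag{4}$$

If $\frac14\le y_t\le1$, then (3) gives $\chi(\|u_t-e_{\ell_t}\|)\in[\frac58,\frac78]$. On this range $|\chi'|\ge c$, so (4) has norm at least $c/2-O(\theta^2)$, which is impossible. Every switch therefore satisfies $y_t<\frac14$ or $y_t>1$.

Suppose that $t$ is the first index with $y_t<\frac14$. Then $A_t=1$ and all other $A_i$ vanish, so

$$\nabla_z\Phi=\theta\big(z-DP(z)\bar v_t\big)+O(\theta^2).$$

Since $\|\bar v_t\|\le1.2$, we get $\|z\|<2$, and hence $\|z-\bar v_t\|=O(\theta)$. By (R1) and (R2), $H_t(z)=e_{\ell_t}$. There are two cases.

- If $y_t<0$, then $|y_t|\le\theta^3$, and (4) gives $\|u_t-DP(u_t)e_{\ell_t}\|=O(\theta)$. Thus $\|u_t\|<2$ and $\|u_t-e_{\ell_t}\|=O(\theta)$.
- If $y_t\ge0$, then $u_t$ lies in the ball around $e_{\ell_t}$ by (3). There $DP=I$, and $-y_t\nabla\phi_t(u_t)$ is a nonnegative multiple of $u_t-e_{\ell_t}$. So (4) gives $\|u_t-e_{\ell_t}\|\le\theta$.

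In both cases $\phi_t(u_t)=2$, which contradicts (3). Hence all $y_t>1$, and (3) proves the claim. ∎

### B.2 A Lookup Problem

In a *blackboard protocol*, players $0,\dots,k$ write bits on a common board, whose content determines who writes next. With private coins, the probability of any transcript or prefix $\pi$ is a product $\prod_ja_{j,\pi}$, where $a_{j,\pi}$ depends only on the input of player $j$. Information is measured in nats.

Let $k_0$ be a large absolute constant, and assume that $k=1$ or $k\ge k_0$. Put $M:=2^{\lfloor m/64\rfloor}$ and $s:=20/\sqrt k$.

**One lookup.** Player $0$ holds a table $Y=(Y_{\omega,i})_{\omega\in\{0,1\},\,i\in[M]}$ of independent $\mathcal N(0,I_m)$ points. The key is $w:=Y_{\omega,i}$ for a uniformly random pair $(\omega,i)$. If $k\ge k_0$, player $j\ge1$ holds $X_j:=sw+Z_j$, with independent $Z_j\sim\mathcal N(0,I_m)$. If $k=1$, player $1$ holds $w$. The task is to write $\omega$ on the board.

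**Proposition B.3.** Let $m\ge C\ln(2kmR)$. A randomized blackboard protocol that solves $R$ independent lookups, with total error probability at most $0.01$, writes at least $ckmR$ bits in the worst case.

We need two lemmas. Write $X:=(X_1,\dots,X_k)$.

**Lemma B.4.** Let $w\sim\mathcal N(0,I_m)$ and $X_j=sw+Z_j$. Let $\Pi$ be the transcript of a private-coin protocol of bounded length whose only inputs are the $X_j$. Then $I(\Pi;w)\le s^2I(\Pi;X\mid w)$.

*Proof.* Put $g_j:=\mathbb E[Z_j\mid\Pi,w]$. Differentiating the Gaussian density gives $\nabla_w\ln\Pr(\Pi\mid w)=s\sum_jg_j$. By the product form, the $Z_j$ are independent given $(\Pi,w)$. Hence $\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0$ for $i\ne j$. Fact D.2 gives $\sum_j\mathbb E\|g_j\|^2\le2I(\Pi;X\mid w)$. Apply Fact D.1 to each function $w\mapsto\Pr(\pi\mid w)$ and sum over $\pi$:

$$I(\Pi;w)\le\tfrac12\,\mathbb E\|\nabla_w\ln\Pr(\Pi\mid w)\|^2\le s^2I(\Pi;X\mid w).\qquad∎$$

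Lemma B.4 does not apply directly to a lookup, because the table depends on $w$. We will compare with a table that is independent of $w$. A protocol might reveal far more on such inputs, so we first give it a stopping rule that limits the information under every input law.

**Lemma B.5.** Let $k\ge k_0$ and $m\ge C\ln(B+1)$. A private-coin protocol of length $B\ge1$ that solves one lookup with error at most $0.1$ has $I:=I(\Pi;X\mid w)\ge ckm$.

*Proof.* **Step 1: a cost that each player can compute.** Let $a^w_{j,\pi}$ and $\bar a_{j,\pi}$ be the means of $a_{j,\pi}$ under $\mathcal N(sw,I_m)$ and $\mathcal N(0,(1+s)I_m)$, respectively. We have $\|x\|^2\le(1+s)\|x-sw\|^2+(1+s^{-1})\|sw\|^2$. So the ratio of the two densities is at most $\exp(s(m+\|w\|^2)/2)$, and the same bound holds for $a^w_{j,\pi}/\bar a_{j,\pi}$.

Let $\Pi_q$ be the prefix of length $q$. For $j\ge1$ define

$$D_{j,q}:=\ln\frac{a_{j,\Pi_q}(X_j)}{a^w_{j,\Pi_q}},\qquad U_{j,q}:=\max_{0\le q'\le q}\ln\frac{a_{j,\Pi_{q'}}(X_j)}{\bar a_{j,\Pi_{q'}}}\ \ge0 .$$

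The inputs of all players are independent given $w$, so $\sum_j\mathbb ED_{j,B}=I$. Also,

$$e^{-D_{j,q}}=\frac{\Pr(\Pi_q\mid w,Y,X_{-j})}{\Pr(\Pi_q\mid w,Y,X)}$$

is a supermartingale in $q$, given $(w,Y,X)$. Thus $\mathbb Ee^{D_{j,q}-D_{j,B}}\le1$, and Jensen's inequality gives $\mathbb E\max_q(D_{j,q}-D_{j,B})\le\ln(B+1)$. Altogether,

$$\sum_j\mathbb EU_{j,B}\le I+ksm+k\ln(B+1)=:\Gamma/10 .\tag{5}$$

**Step 2: stopping.** Each player $j\ge1$ draws a private exponential threshold with mean $\Gamma$. If its next bit would raise $U_{j,q}$ above the threshold, it aborts the protocol instead. This is again a private-coin protocol. Identify its transcript $\Pi'$ with the surviving prefix of $\Pi$.

Given the inputs and $\Pi$, the prefix $\Pi_q$ survives with probability $\exp(-\sum_jU_{j,q}/\Gamma)$. This has two consequences.

- On a lookup instance, the protocol aborts with probability at most $0.1$, by (5).
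- For any inputs, the final value of $\sum_jU_{j,q}$ exceeds $u$ with probability at most $e^{-u/\Gamma}$. Indeed, the first prefix on which the sum exceeds $u$ must survive. The mean of the final value is therefore at most $\Gamma$.

**Step 3: an independent key.** Let $\Pr_*$ be the law under which $w\sim\mathcal N(0,I_m)$ is independent of $Y$. For each $Y$, the weights $a_{0,\pi}(Y)\prod_{j\ge1}\bar a_{j,\pi}/(B+1)$ form a probability distribution on the prefixes of all lengths. Moreover, $\Pr(\Pi'=\pi\mid X,Y)\le a_{0,\pi}(Y)\prod_{j\ge1}a_{j,\pi}(X_j)$.

Mutual information is at most the expected divergence from any reference distribution. So Step 2 gives $I_*(\Pi';X\mid Y)\le\Gamma+\ln(B+1)$. Given $Y$, the variables $w,X,\Pi'$ form a Markov chain, so conditioning on $w$ does not increase this quantity. Lemma B.4, applied for each fixed $Y$, yields

$$I_*:=I_*(\Pi';w\mid Y)\le s^2\big(\Gamma+\ln(B+1)\big).\tag{6}$$

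**Step 4: comparison.** By the product form, $\Pr(\Pi'=\pi\mid w,Y)$ is a function of $Y$ times a function $r_\pi(w)$. Discard transcripts of probability zero, and normalize $r_\pi$ to have mean $1$ under $w\sim\mathcal N(0,I_m)$. Then $r_\pi$ is the posterior density of $w$ under $\Pr_*$. Hence $I_*$ is the mean of $\mathbb E_w[r_\pi\ln r_\pi]$ over $\pi$.

Let $\Pr_\omega$ be the law of a lookup with answer $\omega$. On pairs $(\pi,Y)$, its density with respect to $\Pr_*$ is $\frac1M\sum_ir_\pi(Y_{\omega,i})$. Put $\tilde r_\pi:=\min\{r_\pi,M^{1/4}\}$. On these pairs,

$$\mathrm{TV}(\Pr\nolimits_\omega,\Pr\nolimits_*)\le\mathbb E_*\big[1-\mathbb E_w\tilde r_{\Pi'}\big]+\mathbb E_Y\max_\pi\Big(\mathbb E_w\tilde r_\pi-\frac1M\sum_i\tilde r_\pi(Y_{\omega,i})\Big)_+ .$$

Since $r\ln r\ge-1$, the first term is at most $4(I_*+1)/\ln M$. The functions $\tilde r_\pi$ do not depend on $Y$, and there are fewer than $2^{B+1}$ of them. By Fact D.3, the second term is at most $\sqrt B\,M^{-1/4}\le0.1$.

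The stopped protocol finds $\omega$ with probability at least $0.8$, so $\mathrm{TV}(\Pr_0,\Pr_1)\ge0.6$. One of the two distances to $\Pr_*$ is thus at least $0.3$. This gives $I_*\ge\frac1{20}\ln M-1$. With (5), (6) and $s^2=400/k$, we obtain

$$\frac{\ln M}{20}-1\le\frac{4000\,I}k+4000\,sm+4400\ln(B+1).$$

For large $k_0$ and $C$, the last two terms together are at most half of the left side, which is at least $cm$. ∎

*Proof of Proposition B.3.* Let the protocol have length $B$. We may assume $B\le kmR$.

Suppose first that $k\ge k_0$. Fix the coins so that the error remains at most $0.01$. Let $X^t$ collect the inputs of players $1,\dots,k$ in lookup $t$. The $X^t$ are independent given all keys, so

$$\sum_tI(\Pi;X^t\mid w_1,\dots,w_R)\le B.$$

Choose $t$ whose term is at most $B/R$. By Markov's inequality, we can fix the other keys so that this term is at most $2B/R$ and the error is at most $0.1$. Given those keys, the players can sample their inputs to the other lookups privately. Lemma B.5 gives $2B/R\ge ckm$.

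Now let $k=1$. We reduce from the inner product modulo $2$. Player $1$ holds $\xi_1,\dots,\xi_R\in\mathbb F_2^{\log_2M}$, and player $0$ holds $\xi'_1,\dots,\xi_R'$ in the same space. Shared coins provide uniform bits $\omega'_t$ and independent Gaussian points indexed by $(t,\xi,\omega')\in[R]\times\mathbb F_2^{\log_2M}\times\mathbb F_2$.

Player $1$ takes the point $(t,\xi_t,\omega_t')$ as key $t$. Player $0$ puts the point $(t,\xi,\omega')$ into half $\langle\xi,\xi'_t\rangle+\omega'$ of table $t$, and orders each half randomly. These are $R$ independent lookups with answers $\langle\xi_t,\xi_t'\rangle+\omega'_t$. The answers determine $\sum_t\langle\xi_t,\xi_t'\rangle$, so Fact D.4 gives $B\ge cR\log_2M$. ∎

### B.3 From Lookups to Networks

The flags in $\Phi$ also identify the correct labels. The next lemma shows that this does not help. Call a pair of flags *neutral* if it is drawn as follows: a fair coin selects one of the two flags, the selected flag is a uniform bit, and the other is $0$. The argument is that of Bar-Yossef et al. (2004).

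**Lemma B.6.** Two parties hold the two sides of $N'$ independent neutral pairs and run a deterministic protocol of length $B$. Replacing a uniformly chosen pair by $(1,1)$ changes the law of the transcript by $O(\sqrt{B/N'})$ in total variation.

*Proof.* Let $D$ be the vector of selecting coins and $I_\ell:=I(\Pi;\alpha_\ell,\beta_\ell\mid D)$. By conditional independence, $\sum_\ell I_\ell\le B$.

Fix $\ell$ and $D_{-\ell}$. The other flags then act as private coins. Let $\Pi_{ab}$ be the law of the transcript when pair $\ell$ equals $(a,b)$. By Fact D.5, the mean of $d_H^2(\Pi_{00},\Pi_{10})+d_H^2(\Pi_{00},\Pi_{01})$ over $D_{-\ell}$ is $O(I_\ell)$. The product form gives $d_H(\Pi_{00},\Pi_{11})=d_H(\Pi_{10},\Pi_{01})$. By the triangle inequality, any two of the four laws are at mean total variation distance $O(\sqrt{I_\ell})$. Average over $\ell$ and use concavity. ∎

**Proposition B.7.** In the regime of Theorem 4.2, suppose that a protocol solves the problem with expected cost at most $\mathsf C$ on every instance. Then every separated family satisfies

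$$dT\,r\nu K^{3/2}/n\le C\,(\mathsf C+d\cdot\mathrm{mst}).$$

*Proof.* **Step 1: scaling.** Let the sets of the family be $F_1,\dots,F_K$. Put $k:=\lfloor K/2\rfloor$ if this is at least $k_0$, and $k:=1$ otherwise. Then $k\ge cK$. With $\mu:=k\nu/n$, it suffices to bound $dT\,r\mu\sqrt k$.

For $j\le k$, give the nodes of $F_j$ the function $\gamma\Phi_j(x/\tau)$. Give the nodes of $F_{k+1},\dots,F_{2k}$ the function $\gamma\Phi_0(x/\tau)$, and give all other nodes the zero function. Then $f(x)=\mu\gamma\Phi(x/\tau)$. Choose $\gamma$ and $\tau$ such that

$$C_0\sqrt k\,\gamma/\tau^2=L,\qquad \mu\gamma\theta^3/\tau=1000\,\epsilon .$$

This gives $\mu\gamma=C_1\sqrt k\,\epsilon^2/(\mu L)$ for an absolute constant $C_1\ge1$. Put $R:=\lfloor\mu T/(6C_1\sqrt k)\rfloor$.

If $R=0$, then $T\,r\mu\sqrt k\le6C_1rk\le C\,\mathrm{mst}$, because a tour around a spanning tree visits all $K$ sets. So assume $R\ge1$.

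Take $m:=\lfloor d/2\rfloor$, $N:=(nd)^5$, and $M$ as in Section B.2. The assumption on $d$ gives $m+R(m'+1)\le d$, and we ignore the unused coordinates. By Lemma B.2, regular data yield an instance that satisfies Assumption 1. By Markov's inequality, the output then determines all labels $\ell_t$ with probability at least $0.999$.

**Step 2: random data.** Let the table points be independent standard Gaussians, and let each pair $(\ell_t,i_t)$ be uniform. Put $v_{j,t}:=(sw_t+Z_{j,t})/(s\sqrt m)$ if $k\ge k_0$, and $v_{1,t}:=w_t/\sqrt m$ if $k=1$. Let the flags be $(1,1)$ at $\ell_t$, and independent and neutral elsewhere.

By Fact D.6, two points of some table are too close with probability at most $R(NM)^2e^{-m/16}\le RN^2e^{-m/32}$. The vector $\bar v_t-w_t/\sqrt m$ has law $\mathcal N(0,I_m/(400m))$. Each of the $O(kR)$ norm conditions in (R1) and (R2) thus fails with probability at most $e^{-cm}$. The data are regular with probability at least $0.999$.

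**Step 3: simulation on a board.** Draw $\varrho$ uniformly from $(0,r/2)$ with shared coins. Player $j\in[k]$ simulates the nodes within distance $\varrho$ of $F_j$. These regions are disjoint. Player $0$ simulates all other nodes, which include $F_{k+1},\dots,F_{2k}$. Every message between different players is written on the board together with its link, at a constant factor overhead.

Each endpoint of a link $e$ is closer than $r/2$ to at most one set $F_j$. So $e$ joins different players with probability at most $4p_e/r$. The execution does not depend on $\varrho$. On regular data, the expected length of the board is therefore $O(1+\mathsf C/r)$.

Cut the simulation off after $B=O(1+\mathsf C/r)$ bits, with the constant chosen so that this happens with probability at most $0.001$ on regular data. On other data, a player whose local simulation is undefined or does not terminate halts the protocol. The last player then finds all labels with probability at least $0.997$.

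We claim that $B\ge ckmR$. We may assume $B\le kmR\le nd^2$.

**Step 4: decoys.** In each stage, set the flags of one further, uniformly chosen label to $(1,1)$. To bound the effect, let the last player append its $R$ labels to the board, and change one stage at a time. Condition on everything except the neutral flags of that stage. Treat players $1,\dots,k$ as one party and player $0$ as the other. By Lemma B.6, the success probability changes in total by at most

$$O\Big(R\sqrt{(B+R\log N)/(N-1)}\Big)\le0.005 .$$

Here we used $R\le d$, the choice of $N$, and $d\ge C$. So the protocol still finds the true labels with probability at least $0.99$.

**Step 5: reduction.** Given $R$ independent lookups, the players can generate the data of Step 4 without communication. For each stage, shared coins choose two distinct labels $\ell_t^0,\ell_t^1$, set their flags to $(1,1)$, and draw neutral flags elsewhere. Player $0$ files the two halves of its table under these labels, and fills the other labels with fresh Gaussian points.

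The true label is $\ell_t^{\omega_t}$, where $\omega_t$ is the answer to lookup $t$. The other chosen label is a uniform decoy, so the distribution is exactly that of Step 4. The last player announces all answers with $R$ more bits. Proposition B.3 gives $B+R\ge ckmR$, which proves the claim because $m$ is large.

Consequently $\mathsf C\ge c\,rkmR\ge c\,dT\,r\mu\sqrt k$. ∎

### B.4 The Spanning-Tree Term

**Proposition B.8.** Under the same hypotheses, $\mathsf C\ge c\,d\cdot\mathrm{mst}$.

*Proof.* Let $\mathcal V$ be a set of at least $2^{cd}$ vectors of norm $20\epsilon/L$, at pairwise distance at least $20\epsilon/L$. Draw $v$ uniformly from $\mathcal V$. With independent standard Gaussians $Z_i$ of average $\bar Z$, put

$$v_i:=v+\varsigma(Z_i-\bar Z),\qquad f_i(x):=\tfrac L2\|x\|^2-L\langle v_i,x\rangle .$$

Then $\nabla f(x)=L(x-v)$ and $f(0)-\inf f=200\epsilon^2/L\le\Delta$. The output identifies $v$ with probability at least $0.9$.

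For a proper subset $S$ of the nodes, $(v_i)_{i\in S}$ is a nondegenerate Gaussian given $v$. If $\varsigma$ is large enough, no function of it guesses $v$ with probability above $2/|\mathcal V|$.

Now fix a cut. The output is determined by the coins, the inputs on the side that produces it, and the transcript across the cut. There are at most $2^{O(b+1)}$ such transcripts with at most $b$ bits. So the protocol succeeds with at most $b$ bits across the cut with probability at most $2^{O(b+1)}/|\mathcal V|$. Under this one distribution, every cut therefore carries at least $cd$ bits in expectation.

Let $b_e$ be the expected load of link $e$. Let $n_r$ be the number of components of the graph formed by the links of price at most $r$. Summing over these components gives $\sum_{e:\,p_e>r}b_e\ge cd\,(n_r-1)/2$. Integrate over $r>0$. The left side gives $\sum_ep_eb_e$, and $\int_0^\infty(n_r-1)\,dr=\mathrm{mst}$ by Kruskal's algorithm. ∎

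Propositions B.7 and B.8 together prove Theorem 4.2.

## C The Graph Parameter

### C.1 Proof of Proposition 4.3

We use the ball-growing argument of Awerbuch (1985).

**Lemma C.1.** Let $A$ be a nonempty set of nodes and let $r>0$. Suppose that every open ball of radius $r$ contains at most $\nu$ nodes of $A$, where $\nu\le|A|/8$ is real. Then

$$\kappa_{\rm sep}\ge c\,\frac{r|A|}{\lambda n}\sqrt{|A|/\nu}.$$

*Proof.* Pick a remaining node of $A$, and let $A_j$ be the set of remaining nodes of $A$ within distance $jr/\lambda$ of it. Take the first $j\ge0$ with $|A_{j+1}|\le2|A_j|$. Then $j\le\log_2n<\lambda$. Keep $A_j$ as a *core*, delete $A_{j+1}$, and repeat.

The cores have size at most $\nu$, are at pairwise distance at least $r/\lambda$, and cover at least half of $A$. Merge them greedily into sets with sizes in $[\nu,2\nu)$, leaving fewer than $\nu$ nodes over. This gives $K>|A|/(4\nu)-\frac12$ sets, so $K\ge\max\{2,|A|/(8\nu)\}$. Trim each set to $\lceil\nu\rceil$ nodes. ∎

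**The case of one center.** We first show that $\mathrm{med}_1\le C\lambda\,\kappa_{\rm sep}$. Let $U$ be a closed ball of the smallest radius $r$ that contains at least $n/8$ nodes. If $r>0$, Lemma C.1 with $A=[n]$ and $\nu=n/8$ gives $r\le C\lambda\,\kappa_{\rm sep}$.

Let $\varrho_1\ge\dots\ge\varrho_n$ be the distances of the nodes from $U$. If $\varrho_j>0$, then $U$ and the $j$ farthest nodes contain two sets of size $\lceil j/8\rceil$ at distance at least $\varrho_j$. Thus $\varrho_j\le8n\kappa_{\rm sep}/j$. Since $\sum_{j\le n}1/j\le\lambda$,

$$\mathrm{med}_1\le r+\frac1n\sum_j\varrho_j\le C\lambda\,\kappa_{\rm sep}.$$

**The general case.** Let $k$ attain the maximum in the definition of $\kappa$. If $k<32\lambda$, then $\kappa\le\sqrt{32\lambda}\,\mathrm{med}_1$, and we are done.

Otherwise, maximality gives $\mathrm{med}_{\lceil k/2\rceil}\le\sqrt2\,\mathrm{med}_k$. So some $j$ with $\lceil k/2\rceil\le j<k$ satisfies

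$$\mathrm{med}_j-\mathrm{med}_{j+1}\le2\,\mathrm{med}_k/k.$$

Let $S$ be an optimal set of $j$ centers, and let $\varrho_1\ge\dots\ge\varrho_n$ now be the distances from $S$. Their sum is at least $n\,\mathrm{med}_k$, so some index $a$ has $a\varrho_a\ge n\,\mathrm{med}_k/\lambda$. Let $A$ consist of the $a$ farthest nodes.

Consider an open ball of radius $\varrho_a/2$. Adding its center to $S$ saves at least $\varrho_a/2$ for each node of $A$ in the ball. The ball therefore contains at most $\nu:=4n\,\mathrm{med}_k/(k\varrho_a)$ such nodes. Since $a/\nu\ge k/(4\lambda)\ge8$, Lemma C.1 gives

$$\kappa_{\rm sep}\ge c\,\frac{\mathrm{med}_k}{\lambda^2}\sqrt{\frac k\lambda}=\frac{c\,\kappa}{\lambda^{5/2}}.\qquad∎$$

### C.2 Corollaries

*Proof of Corollary 5.1.* Suppose that every ball of radius $r$ has at least $n/k$ nodes. Then a maximal set of nodes at pairwise distance more than $2r$ has at most $k$ elements, so $\mathrm{med}_k\le2r$. Quadratic growth gives $\mathrm{med}_k=O(\sqrt{n/k})$. Connectivity alone, with $r=\lceil n/k\rceil-1$, gives $\mathrm{med}_k\le2n/k$.

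1. The upper bound was just shown. For the lower bounds, use $\mathrm{med}_{\lfloor n/2\rfloor}\ge\frac12$ and the family of all singletons.
2. We have $cn\le\mathrm{med}_1\le\kappa\le2n$. Two opposite arcs give $\kappa_{\rm sep}\ge cn$.
3. For all $k$, $\sqrt k\min\{D,2n/k\}\le\sqrt{2nD}$. A Chebyshev polynomial $q$ of degree $O(\rho^{-1/2}\log n)$ has $q(1)=1$ and $|q|\le1/(2n)$ on the other eigenvalues of $W$. All entries of $q(W)$ are then positive, so $D\le\deg q$.
4. Take $K:=n/r$ paths of $r$ nodes each, and join their first nodes into a clique. The last $\lceil r/2\rceil$ nodes of the paths form a family with separation at least $r$. This gives $\kappa_{\rm sep}\ge\frac12\sqrt{nr}$. Give path edges weight $\frac18$ and clique edges weight $\frac1{4K}$. The diagonal of $W$ is at least $\frac12$, so $W\succeq0$. For $x\in\mathbb R^n$ with mean $\bar x$ over the clique, Cauchy–Schwarz gives
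$$\sum_i(x_i-\bar x)^2\le2r^2\sum_{\text{path edges}}(x_i-x_j)^2+\frac{2r}K\sum_{\text{clique edges}}(x_i-x_j)^2\le16r^2\,x^\top(I-W)x .$$
Hence the gap is at least $1/(16r^2)$. ∎

*Proof of Corollary 6.1.* The first claim follows from Theorem 4.2 and Proposition 4.3, applied to each $p$.

For the second, the set $\mathcal F$ of feasible vectors is upward closed. It is also convex, because shared coins can choose between protocols. Let $b\in\mathcal R$ and $b':=C\log^4(nd)\,b$. If $b'\notin\overline{\mathcal F}$, then some $p\ge0$ satisfies $\langle p,b'\rangle<\inf_{b''\in\mathcal F}\langle p,b''\rangle$. This remains true when all prices are increased slightly, so we may take $p>0$. But Theorem 4.1 provides a feasible vector of cost at most $C\log^4(nd)\,d\,(\mathrm{mst}_p+\kappa_pT)\le\langle p,b'\rangle$, a contradiction. ∎

*Proof of Corollary 6.2.* The node loads sum to twice the total traffic, so (1) gives the lower bound. On a vertex-transitive graph, run Algorithm 1 after a uniformly random automorphism. The bounds $b_e$ do not depend on the instance, so all nodes then have the same bound on their load. On a star, the load of the center equals the total traffic. ∎

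## D Useful Inequalities

**Fact D.1 (Gross, 1975).** For $w\sim\mathcal N(0,I_m)$ and a smooth bounded function $F>0$,
$$\mathbb E[F\ln F]-\mathbb EF\,\ln\mathbb EF\le\tfrac12\,\mathbb E\big[\|\nabla F\|^2/F\big].$$

**Fact D.2.** A distribution with mean $g$ has Kullback–Leibler divergence at least $\|g\|^2/2$ from the standard Gaussian.

**Fact D.3.** Consider $J$ random variables, each of which is the centered average of $M$ independent terms with values in an interval of length $a$. The expected maximum of these variables and $0$ is at most $a\sqrt{\ln(J+1)/(2M)}$.

**Fact D.4 (Chor & Goldreich, 1988).** A two-party protocol with shared coins that computes the inner product modulo $2$ of two $J$-bit strings, with error at most $0.01$, uses $\Omega(J)$ bits.

**Fact D.5 (see Bar-Yossef et al., 2004).** The Hellinger distance, defined by $d_H^2(P_0,P_1):=1-\sum_\pi\sqrt{P_0(\pi)P_1(\pi)}$, is a metric, and $\mathrm{TV}\le\sqrt2\,d_H$. If $\omega$ is a uniform bit and $\Pi\sim P_\omega$, then $I(\Pi;\omega)\ge c\,d_H^2(P_0,P_1)$.

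**Fact D.6.** Let $Z\sim\mathcal N(0,I_m)$. Then $\Pr(\|Z\|^2\le m/2)\le e^{-m/16}$, and $\Pr(\|Z\|\ge(1+a)\sqrt m)\le e^{-a^2m/2}$ for $a>0$. The unit sphere of $\mathbb R^m$ contains at least $2^{cm}$ points at pairwise distance at least $1$.
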